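# Retaining Knowledge under Unlimited Training

Claude

*Autonomous unpublished manuscript*

## Abstract

RIDDLE is a model that stores its parameters in $L$ locality-sensitive hash tables. Liu et al. (2022) bound the knowledge it loses during an update by the kernel density overlap of old and new data, multiplied by the training time. We show that training time can be removed from this bound for Euclidean and angular hashing. Consider L2 hashing with a random bucket width, and suppose that an update moves the predictions on the new data by at most $B$. Then any other prediction moves by at most $2B$ times its kernel density, plus a sampling term of order $L^{-1/2}$. Once $L$ is large enough, this term is also independent of training time. The constant 2 is valid for all dimensions, bandwidths, labels and inputs, and is optimal up to an absolute factor. We obtain bounds of the same form for SimHash and fixed-width L2 hashing, and show that none exists for MinHash. The main tool is the sharp inequality $|(\mathsf D^{-1})_{ij}|\le 1/\mathsf D_{ij}$ for Euclidean distance matrices.

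## 1 Introduction

**Motivation:** In Learning with Dynamic Definition, a model trained on an original dataset $D^o$ must absorb an update dataset $D^u$ without seeing $D^o$ again. Liu, Coleman, Zhang and Shrivastava [1] designed RIDDLE for this problem. Their Theorem 3.3 bounds the growth of the original loss after $e$ epochs at learning rate $\eta$:

$$\mathbb E_h[\mathcal L_o(S_{o+u})-\mathcal L_o(S_o)]\le e\eta G\cdot\Lambda\sum_{x\in D^o}\mathrm{KDE}(x).\tag{1}$$

Here $G$ bounds the gradients, $\Lambda$ is the Lipschitz constant of the loss, and $\mathrm{KDE}(x)$ is the sum of the collision probabilities of $x$ with the update inputs.

The right side diverges as training continues, and difficult updates need long training. If two inputs are separated by only a fraction $\epsilon$ of the hash functions, moving their predictions by $+1$ and $-1$ requires $e\eta G\ge1/\epsilon$. So (1) leaves open whether small overlap still protects old knowledge once the update has been learned.

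**Our Proposal:** We bound forgetting by the net change in the predictions on $D^u$. The steps of a long run can add up to very large coefficients, but Euclidean geometry forces their effects to cancel at every other point. Our contributions are as follows.

- We replace $e\eta G$ in (1) by a constant times that net change, up to an explicit sampling term (Theorems 3.2 and 3.3). For squared loss, this replaces $e\eta$ by a constant. The two datasets need not have consistent labels.
- We bound each kernel interpolation weight by a constant times the corresponding collision probability, for arbitrary point sets (Section 4).
- We give a matching lower bound, and show that training time cannot be removed for general hash families (Section 5).

## 2 Related Work

**Forgetting and Kernel Overlap:** The closest result is (1). Ramasesh et al. [2] similarly bound the effect of one gradient step by a feature overlap. Doan et al. [3] and Hidekel and Raviv [4, 5] give exact formulas for the drift of a kernel model under squared loss. These contain the inverse kernel matrix of the update data, whose norm diverges as two update inputs approach each other. We bound the same drift operator entrywise, uniformly over all inputs.

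**Continual Linear Models:** Evron et al. [6] and later work such as [7] bound forgetting over sequences of tasks. They assume a solution common to all tasks, and the bounds grow with its norm. Our leading term involves no such norm.

**Stability of Interpolation:** Bounds on interpolation weights are known for quasi-uniform points in a fixed dimension [8, 9]. Ball [10] bounds the norm of an inverse distance matrix in terms of the smallest distance. The nearest estimate without geometric assumptions is due to Mayboroda and Maz'ya [11, 12]. In odd dimension $d\ge3$, the function $|y|$ is a multiple of the fundamental solution of the polyharmonic operator of order $d+1$. They bound the mixed gradient of its Green function by $C_d/|x-y|$ in any bounded domain. We borrow two ideas from them: positivity against the weight $1/|y|$, and the Kelvin transform. Our version is discrete and has a sharp constant independent of dimension.

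**Locality-Sensitive Hashing:** We use L2 hashing [13], SimHash [14] and MinHash [15]. The idea of randomizing the bucket width comes from random binning features [16].

## 3 RIDDLE under Unlimited Training

### 3.1 Architecture

Let $h_1,\dots,h_L$ be independent draws from a hash family with collision probability $K(y,z)$. The model and its empirical kernel are

$$f(x;S)=\frac1L\sum_{l=1}^L S[l,h_l(x)],\qquad \widehat K(y,z)=\frac1L\sum_{l=1}^L\mathbb 1\{h_l(y)=h_l(z)\}.$$

The update dataset has distinct inputs $Z=\{z_1,\dots,z_n\}$. As in the proofs of [1], we set $\mathrm{KDE}(x)=\sum_jK(x,z_j)$ and $\mathcal L_o(S)=\sum_{(x,y)\in D^o}\ell(f(x;S),y)$. Let $\mathbf K=(K(z_i,z_j))_{ij}$, and let $\lambda$ be its smallest eigenvalue. The *drift* of an update from $S_o$ to $S_{o+u}$ is $\Delta=f(\cdot\,;S_{o+u})-f(\cdot\,;S_o)$.

**Definition 3.1.** An *update run* is a procedure whose drift has the form $\Delta=\sum_jc_j\widehat K(\cdot,z_j)$. The coefficients may depend arbitrarily on the data and the hash functions. The run has *amplitude* $B$ if, almost surely, $|\Delta(z_j)|\le B$ for all $j$.

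A gradient step on $z_j$ adds $-\eta\ell'$ to each of its $L$ cells, where normalizing constants are absorbed into $\eta$. Hence SGD is an update run for any loss, batch size, order, schedule or momentum. After $e$ epochs of plain SGD with $|\ell'|\le G$ we have $|c_j|\le e\eta G$, which gives (1).

We study four families. The first is

$$h(z)=\Big\lfloor\frac{\langle v,z\rangle}{wW}+U\Big\rfloor,$$

where $w>0$ is a bandwidth, $v\sim N(0,I_d)$, $U$ is uniform on $[0,1]$, and $W$ has the Rayleigh density $t\exp(-t^2/2)$, all independent.

| | Family | Inputs | Constant $A$ |
|---|---|---|---|
| F1 | Random-width L2 hash | all of $\mathbb R^d$ | $2$ |
| F2 | F1, rehashed pairwise independently into $R\ge2$ columns | all of $\mathbb R^d$ | $4R/(R-1)\le8$ |
| F3 | SimHash with $p\ge2$ bits | unit vectors, with angles between old and new inputs at most $\pi-\gamma$ | $A(p,\gamma)$ |
| F4 | $p\ge1$ concatenated L2 hashes of fixed width $w$ | a ball of radius $\rho w$ in $\mathbb R^d$ | $A(p,d,\rho)$ |

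The experiments of [1] use SimHash, and its approximation theory uses fixed-width L2 hashing. For nonnegative features one can take $\gamma=\pi/2$. All four kernels are strictly positive definite, so $\lambda>0$.

### 3.2 Intuition

When $L=\infty$, the drift is the kernel interpolant of its own values on $Z$:

$$\Delta(x)=\sum_ju_j(x)\Delta(z_j),\qquad u(x)=\mathbf K^{-1}k_x,\quad k_x=(K(x,z_j))_j.$$

Training time does not appear in this identity. The difficulty is to bound the weights $u_j(x)$ although $\mathbf K^{-1}$ may be arbitrarily large.

### 3.3 Forgetting Bounds

**Theorem 3.2.** *For each of F1–F4, every input $x$ allowed by the table, and every update run of amplitude $B$,*

$$\big(\mathbb E_h\,\Delta(x)^2\big)^{1/2}\le AB\,\mathrm{KDE}(x)+\varepsilon_L .$$

*The sampling term can be chosen in either of two ways.*

*(a) If $L\ge16n^2\log(nL)/\lambda$, then $\varepsilon_L=3nB/(\lambda\sqrt L)$ is valid, however long the run.*

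*(b) If $|c_j|\le e\eta G$ for all $j$, then $\varepsilon_L=ne\eta G/\sqrt L$ is valid for every $L$.*

This yields our replacement for (1).

**Theorem 3.3.** *In the same setting, if the loss is $\Lambda$-Lipschitz in the prediction, then*

$$\mathbb E_h[\mathcal L_o(S_{o+u})-\mathcal L_o(S_o)]\le\Lambda\sum_{x\in D^o}\big(AB\,\mathrm{KDE}(x)+\varepsilon_L\big).$$

*There is an $L_0$, depending only on the inputs and the hash family, such that for $L\ge L_0$ every run of amplitude $B$ satisfies*

$$\mathbb E_h[\mathcal L_o(S_{o+u})-\mathcal L_o(S_o)]\le(A+1)B\cdot\Lambda\sum_{x\in D^o}\mathrm{KDE}(x).$$

*Suppose instead that $\ell(\hat y,y)=\frac12(\hat y-y)^2$, and that $|\ell'|\le G$ on $D^u$ at the start and end of the run. Then for $L\ge L_0$,*

$$\sqrt{\mathbb E_h\mathcal L_o(S_{o+u})}\le\sqrt{\mathbb E_h\mathcal L_o(S_o)}+\sqrt2\,(A+1)\,G\Big(\sum_{x\in D^o}\mathrm{KDE}(x)^2\Big)^{1/2}.$$

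**The Amplitude:** The learner can monitor the amplitude without access to $D^o$. If the run fits the new labels, it is the largest initial residual. Under cross-entropy it is the largest change of a logit on $D^u$, which can keep growing during training. For a sequence of updates, apply the theorems to the union of the update inputs and the cumulative drift.

## 4 Interpolation Weights are Bounded by Collision Probabilities

**Definition 4.1.** A family is *$A$-local* if $|u_j(x)|\le A\,K(x,z_j)$ for all allowed $x$, all allowed finite sets $Z$, and all $j$.

**Proof Sketch:** A positivity inequality bounds the mass that a signed measure can place on one point. Inversion in a sphere turns this into a bound on inverse distance matrices. The kernel matrix of F1 occurs as a block of a larger distance matrix and inherits the bound. For F3 and F4, we write the kernel as a negative multiple of the distance plus a smoother remainder. Full proofs are in the appendix.

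### 4.1 Inverse Distance Matrices Have Small Entries

All measures below are signed and finitely supported. For a kernel $F$, write $F(\mu,\nu)=\sum_{y,z}\mu_y\nu_zF(y,z)$. If $F$ is positive semidefinite, write $\|\mu\|_F^2=F(\mu,\mu)$. Let $\mathsf D(y,z)=|y-z|$. Given $\mu$ on $\mathbb R^d$, define

$$M=\sum_y\mu_y,\qquad g=\sum_{y\ne0}\mu_y\frac{y}{|y|},\qquad \nu=\sum_{y\ne0}\mu_y\frac{\delta_y-\delta_0}{|y|}.\tag{2}$$

**Lemma 4.2.** *With $\mu_0$ the mass at the origin,* $\;-\mathsf D(\mu,\nu)\ge\frac12\big(\mu_0^2+|g|^2-M^2\big)$.

**Theorem 4.3.** *Let $\mathsf D$ be the matrix of distances between two or more distinct points of a Euclidean space. Then $|(\mathsf D^{-1})_{ij}|\le1/\mathsf D_{ij}$ for all $i\ne j$.*

Equality holds for two points.

### 4.2 Euclidean and Angular Hashes are Local

**Theorem 4.4.** *Family F1 has collision probability $\sqrt{1+r^2}-r$, where $r=|y-z|/w$. This kernel is universal, and F1 is $2$-local. Family F2 is $4R/(R-1)$-local.*

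Randomizing the width therefore keeps the universality on which the approximation results of [1] rest.

**Theorem 4.5.** *Families F3 and F4 are $A$-local, where $A$ depends only on the parameters shown in the table.*

## 5 Worst-Case Examples

The first example shows that the leading term of Theorem 3.2 has the right order at every level of overlap.

**Theorem 5.1.** *Consider F1 in the plane with $S_o=0$. For every $\kappa>0$ there are a point $x$ and an update dataset with labels $\pm1$ such that $\mathrm{KDE}(x)\le\kappa$ and the following holds almost surely. For all large $L$ the labels can be fitted, and every update run that fits them has $\Delta(x)>\kappa/4$.*

With absolute loss and $D^o=\{(x,0)\}$, forgetting equals $|\Delta(x)|$. As $L\to\infty$, the worst-case forgetting at unit amplitude and overlap $\kappa$ thus lies between $\kappa/4$ and $2\kappa$.

The second example shows that some restriction on the hash family is necessary.

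**Theorem 5.2.** *Consider MinHash with $S_o=0$. For every $N\ge2$ there are a point $x$ and two update examples with $\mathrm{KDE}(x)=1/N$ such that full-batch gradient descent on squared loss with $\eta\le1$ has amplitude $1$, and*

$$\lim_{L\to\infty}\mathbb E_h\Delta(x)=1-(1-\eta/N)^e\ge\tfrac12\min\{1,\ e\eta\,\mathrm{KDE}(x)\}.$$

## 6 Conclusion

With Euclidean or angular hashing and enough rows, forgetting in RIDDLE is controlled by overlap and by the size of the change being learned, however long the learning takes.

The result has limits. The threshold $L_0$ is polynomial in $n$, $1/\lambda$ and $1/\min_x\mathrm{KDE}(x)$, and can far exceed practical table sizes. We do not know whether Theorem 3.3 needs a sampling term. For short runs or small tables, (1) may be the better bound. The constants for F3 and F4 are not explicit. Cell-dependent learning rates, such as Adam or the count-based rule of [1], fall outside Definition 3.1.

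## A Appendix

We write $F\preceq F'$ when $F'-F$ is a positive semidefinite (PSD) kernel. Products and pointwise limits of PSD kernels are PSD.

We also use standard facts about interpolation with a strictly positive definite kernel $K$ of unit diagonal. The *residual measure* $\mu^x=\delta_x-\sum_ju_j(x)\delta_{z_j}$ is the component of $\delta_x$ orthogonal to all $\delta_{z_j}$ in the inner product given by $K$. With $P=\|\mu^x\|_K^2$, it follows that for every $j$,

$$K(\mu^x,\delta_{z_j})=0,\qquad K(\mu^x,\delta_x)=P\le1-K(x,z_j)^2.\tag{3}$$

If $x\notin Z$, let $\mathbf K_+$ be the kernel matrix of $\{x\}\cup Z$. By (3), the row of $\mathbf K_+^{-1}$ indexed by $x$ is $P^{-1}(1,-u^\top)$. If $x\in Z$, then $u$ is a coordinate vector and locality holds with constant 1. We therefore assume $x\notin Z$ when proving locality.

### A.1 Proof of Lemma 4.2

Let $\Gamma(y,z)=|y|+|z|-|y-z|$, which vanishes if $y=0$ or $z=0$. For nonzero $y,z$ put $a=|y|$, $b=|z|$ and

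$$q=\frac12\Big(1+\frac{\langle y,z\rangle}{ab}\Big),\qquad\sigma=\frac{2\sqrt{ab}}{a+b}.$$

Both are PSD kernels with values in $[0,1]$. For $\sigma$, use $1/(a+b)=\int_0^\infty\exp(-ta)\exp(-tb)\,dt$.

We have $|y-z|^2=(a+b)^2(1-q\sigma^2)$. On $[0,1]$, expand $1-\sqrt{1-t}=\sum_{k\ge1}\alpha_kt^k$, where $\alpha_k>0$ and $\alpha_1=\frac12$. Then

$$\Gamma=2\sqrt{ab}\sum_{k\ge1}\alpha_kq^k\sigma^{2k-1}.\tag{4}$$

Since $1/a+1/b=2/(\sigma\sqrt{ab})$, keeping only the first term gives

$$\Big(\frac1a+\frac1b\Big)\Gamma=4\sum_{k\ge1}\alpha_kq^k\sigma^{2k-2}\succeq2q=1+\frac{\langle y,z\rangle}{ab}.$$

Now substitute $|z|-|y-z|=\Gamma(y,z)-|y|$ and symmetrize:

$$\begin{aligned}-\mathsf D(\mu,\nu)&=\sum_{y\ne0}\frac{\mu_y}{|y|}\sum_z\mu_z\big(|z|-|y-z|\big)\\&=\frac12\sum_{y,z\ne0}\mu_y\mu_z\Big(\frac1{|y|}+\frac1{|z|}\Big)\Gamma(y,z)-M(M-\mu_0)\\&\ge\tfrac12(M-\mu_0)^2+\tfrac12|g|^2-M(M-\mu_0).\end{aligned}$$

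The last line equals $\frac12(\mu_0^2+|g|^2-M^2)$. □

### A.2 Proof of Theorem 4.3

The distance matrix of two or more distinct Euclidean points $p_k$ is invertible [17]. Translate so that $p_j=0$, and let $\tau$ be column $j$ of $\mathsf D^{-1}$. For $k\ne j$ set $y_k=p_k/|p_k|^2$, so that

$$|y_k-y_l|=\frac{|p_k-p_l|}{|p_k||p_l|}.$$

Let $\mu$ place mass $\tau_k|p_k|$ at $y_k$. Row $j$ of the equation defining $\tau$ says that $M=1$. Row $l\ne j$, divided by $|p_l|$, says that

$$\sum_{k\ne j}\tau_k|p_k|\,|y_k-y_l|=-\tau_j.$$

Thus $\mathsf D(\mu,\delta_{y_l})$ does not depend on $l$.

Translate the points $y_k$ so that $y_i=0$, and form $\nu$ as in (2). It is supported on these points and has total mass zero, so $\mathsf D(\mu,\nu)=0$. Lemma 4.2 gives $\mu_0^2\le1$. Finally, $\mu_0=\tau_i|p_i|=(\mathsf D^{-1})_{ij}\mathsf D_{ij}$. □

### A.3 Proof of Theorem 4.4

Rescale so that $w=1$.

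**Collision probability:** Let $t=\langle v,y-z\rangle\sim N(0,r^2)$, and let $\zeta$ be an independent standard normal. Given $v$ and $W$, a collision has probability $(1-|t|/W)_+$. Its average over $W$ is

$$\int_0^\infty(s-|t|)_+\exp(-s^2/2)\,ds=\sqrt{\frac\pi2}\;\mathbb E_\zeta\Big[\frac{|t+\zeta|+|t-\zeta|}2-|t|\Big].$$

Averaging over $t$ gives

$$K=\sqrt{1+r^2}-r=\frac1{2\sqrt\pi}\int_0^\infty\exp(-sr^2)\,(1-\exp(-s))\,s^{-3/2}\,ds.$$

A nonconstant mixture of Gaussian kernels is strictly positive definite and universal [18]. Direct computation also gives $1-K^2=2rK$.

**Inverse entries:** Take any finite set of distinct points $z_i$, with distances $r_{ij}$ and kernel matrix $\mathbf K$. The matrix $Q=\big((1+r_{ij}^2)^{1/2}\big)_{ij}$ is invertible by Micchelli's theorem [19].

Let $s_1,\dots,s_N$ be the vertices of a regular simplex with unit edges, where $N\ge2$. Let $\Pi$ be the $N\times N$ projection matrix with all entries $1/N$. The distance from $(z_i,s_a)$ to $(z_j,s_b)$ is $r_{ij}$ if $a=b$, and $Q_{ij}$ otherwise. So these points have distance matrix

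$$\mathsf D=(NQ-\mathbf K)\otimes\Pi-\mathbf K\otimes(I-\Pi).$$

Invert the two blocks separately, and apply Theorem 4.3 to $(z_i,s_1)$ and $(z_j,s_1)$:

$$\Big|\frac1N\big((NQ-\mathbf K)^{-1}\big)_{ij}-\Big(1-\frac1N\Big)(\mathbf K^{-1})_{ij}\Big|\le\frac1{r_{ij}}.$$

The first term is $O(N^{-2})$ because $Q$ is invertible. Letting $N\to\infty$,

$$|(\mathbf K^{-1})_{ij}|\le1/r_{ij}\qquad(i\ne j).\tag{5}$$

**Locality of F1:** Apply (5) to $\mathbf K_+$ and use (3). With $r=|x-z_j|$,

$$|u_j(x)|\le\frac Pr\le\frac{1-K(x,z_j)^2}{r}=2K(x,z_j).$$

**Locality of F2:** We keep the notation $K,u,P$ for F1, and put $\omega=\mathbf K^{-1}\mathbf 1$. As $x\to\infty$, we have $K(x,z_i)/K(x,z_j)\to1$, so $u_j(x)/K(x,z_j)\to\omega_j$. Hence $\|\omega\|_\infty\le2$ for every point set. Applied to the coordinate $x$ of the set $\{x\}\cup Z$, this gives $|1-\mathbf 1^\top u|\le2P\le2$.

The kernel of F2 is $K_R=(K+\theta)/(1+\theta)$ with $\theta=1/(R-1)$. Its weights are

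$$u'=u+\frac{\theta\,(1-\mathbf 1^\top u)}{1+\theta\,\mathbf 1^\top\omega}\,\omega,$$

as one checks by multiplying by $\mathbf K+\theta\mathbf 1\mathbf 1^\top$. Since $\mathbf 1^\top\omega>0$,

$$|u'_j|\le2K(x,z_j)+4\theta\le4(1+\theta)K_R(x,z_j).\qquad\square$$

### A.4 Proof of Theorem 4.5

We measure smoothness with the Matérn kernel

$$\Phi(y,z)=\int_0^\infty\exp(-s|y-z|^2)\,\varphi(s)\,ds,\qquad\varphi(s)=\frac{s^{-5/2}\exp(-1/(4s))}{4\sqrt\pi}.$$

Its spectral density is proportional to $(1+|\xi|^2)^{-(d+3)/2}$, and $\int_0^\infty2s\,\varphi(s)\,ds=1$. The next lemma is a Hardy-type inequality.

**Lemma A.1.** *In the notation of (2), $\|\nu\|_\Phi\le|g|+\sqrt{8\,\Gamma(\mu,\mu)}$.*

*Proof.* Let $\mathbb E_s$ average over $\xi\sim N(0,2sI)$, and put $\psi_y(\xi)=\exp(i\langle\xi,y\rangle)-1-i\langle\xi,y\rangle$. Then

$$\|\nu\|_\Phi^2=\int\mathbb E_s|\hat\nu(\xi)|^2\varphi(s)\,ds,\qquad\hat\nu(\xi)=i\langle\xi,g\rangle+\sum_{y\ne0}\frac{\mu_y}{|y|}\psi_y(\xi).$$

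The first summand has norm $|g|$ in this $L^2$ space. For the second, we bound $\varphi(s)$ by $s^{-5/2}/(4\sqrt\pi)$.

Use $a,b,q,\sigma$ from A.1, and let $r=|y-z|$ and $T(t)=\exp(-t)-1+t$. Expanding the product gives

$$\mathbb E_s\psi_y\overline{\psi_z}=T(sr^2)-T(sa^2)-T(sb^2)+2s\langle y,z\rangle\big(2-\exp(-sa^2)-\exp(-sb^2)\big).$$

We have $\int_0^\infty T(st)s^{-5/2}ds=\frac43\sqrt\pi\,t^{3/2}$ and $\int_0^\infty(1-\exp(-st))s^{-3/2}ds=2\sqrt{\pi t}$. Integrating against $s^{-5/2}/(4\sqrt\pi)$ therefore yields the kernel

$$H=\frac{r^3-a^3-b^3}3+(a+b)\langle y,z\rangle=\frac{(a+b)^3}3\Big[(1-q\sigma^2)^{3/2}-1+\frac32q\sigma^2\Big].$$

It remains to show $H/(ab)\preceq8\Gamma$. For $k\ge2$, the coefficient of $t^k$ in $(1-t)^{3/2}$ is $3\alpha_k/(2k-3)$. Hence

$$\frac H{ab}=8\sqrt{ab}\sum_{k\ge2}\frac{\alpha_k}{2k-3}\,q^k\sigma^{2k-3}.$$

Note that $\sigma=\operatorname{sech}\big(\frac12\log a-\frac12\log b\big)$. For $l\ge1$, the function

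$$-(\operatorname{sech}^l)''=l(l+1)\operatorname{sech}^{l+2}-l^2\operatorname{sech}^l$$

is positive definite, since it is the negative second derivative of a smooth positive definite function. Thus $\sigma^l\preceq2\sigma^{l+2}$. Termwise comparison with (4) gives $H/(ab)\preceq8\Gamma$. □

**Lemma A.2.** *Let $K$ be a strictly positive definite kernel with unit diagonal on $\mathcal X\subset\mathbb R^d$. Let $\beta>0$ and $F=K+\beta\mathsf D$. Suppose that $1-K(y,z)\le C|y-z|$, and that for all measures $\mu,\mu'$ on $\mathcal X$,*

$$|\mu(\mathcal X)|\le C\|\mu\|_K,\qquad|F(\mu,\mu)|\le C\|\mu\|_K^2,\qquad|F(\mu,\mu')|\le C\|\mu\|_K\|\mu'\|_\Phi.\tag{6}$$

*Then $|u_j(x)|$ is bounded by a constant that depends only on $\beta$ and $C$.*

*Proof.* Translate so that $z_j=0$. Take $\mu=\mu^x$ in (2), so that $\mu_0=-u_j(x)$. By (3) and the hypotheses,

$$\|\mu\|_K\le1,\qquad|M|\le C,\qquad K(\mu,\nu)=P/|x|\le2C.$$

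The measure $\bar\mu=\mu-M\delta_0$ has mass zero and satisfies $\|\bar\mu\|_K\le1+C$. Therefore

$$\beta\,\Gamma(\mu,\mu)=-\beta\,\mathsf D(\bar\mu,\bar\mu)=K(\bar\mu,\bar\mu)-F(\bar\mu,\bar\mu)\le(1+C)^3.$$

Lemmas 4.2 and A.1 now give

$$\frac\beta2\big(\mu_0^2+|g|^2-C^2\big)\le K(\mu,\nu)-F(\mu,\nu)\le2C+C|g|+C\sqrt{8(1+C)^3/\beta}.$$

Since $C|g|-\beta|g|^2/2\le C^2/(2\beta)$, this bounds $|\mu_0|$. □

We now verify the hypotheses for each family.

**Family F3:** We compare Taylor coefficients, as Chen and Xu [20] do for other spherical kernels. With $t=\langle y,z\rangle$ and $r=|y-z|=\sqrt{2-2t}$,

$$K=\Big(\frac12+\frac{\arcsin t}\pi\Big)^p=\Big(1-\frac2\pi\arcsin\frac r2\Big)^p.$$

Thus $1-K\le pr/2$. Take $\beta=p/\pi$, and let $K_k,F_k,\Phi_k$ denote the coefficients of $t^k$. The constants below depend only on $p$.

- Coefficientwise, $K$ dominates $2^{2-p}(\frac12+\frac t\pi)(\frac12+\frac1\pi\arcsin t)$. The odd coefficients of $\arcsin$ have order $k^{-3/2}$, so $K_k\gtrsim(1+k)^{-3/2}$ for all $k$. Since polynomials interpolate on finite sets, $K$ is strictly positive definite.
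- We have $\Phi_k=\int\frac{(2s)^k\exp(-2s)}{k!}\varphi(s)\,ds=\frac12\mathbb E\,\varphi(X/2)$ with $X\sim\mathrm{Gamma}(k+1)$. With probability bounded below, $X$ is within a factor 2 of $k+1$. So $\Phi_k\gtrsim(1+k)^{-5/2}$.
- The function $F$ is analytic on the closed unit disc except possibly at $\pm1$. Near each of these points it has the form $F^{(1)}(t)+(1\mp t)^{3/2}F^{(2)}(t)$, with both functions analytic. At $t=1$ this holds because the term linear in $r$ cancels. At $t=-1$ it holds because $K$ is $(1+t)^{p/2}$ times an analytic function and $p\ge2$. By Darboux's theorem [21], a function of this form has $|F_k|\lesssim(1+k)^{-5/2}$.

Hence $|F_k|\lesssim K_k$ and $|F_k|\lesssim\sqrt{K_k\Phi_k}$. Each kernel $t^k$ is PSD, so Cauchy–Schwarz gives the last two bounds in (6). The first follows from $K_0=2^{-p}$.

Lemma A.2 gives $|u_j(x)|\le C_p$ in every dimension. Locality follows from $K(x,z_j)\ge(\gamma/\pi)^p$.

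**Family F4:** Set $w=1$ and let $\mathcal X$ be the ball. Constants may now depend on $p,d,\rho$. One hash has collision probability

$$k_1(r)=\mathbb E(1-r|\zeta|)_+=1-\sqrt{2/\pi}\,r+\mathbb E(r|\zeta|-1)_+,$$

and $K=k_1^p$. The last term is smooth, and all of its derivatives vanish at $r=0$. With $\beta=p\sqrt{2/\pi}$, we get $1-K\le\beta r$. As a function of $y-z$, the kernel $F$ is a smooth function plus $|y-z|^3$ times a smooth function. Multiply it by a smooth, compactly supported cutoff equal to 1 on $\mathcal X-\mathcal X$. By the homogeneity of $|\cdot|^3$, the product has Fourier transform $O((1+|\xi|)^{-d-3})$.

The function $(1-|t|)_+$ has spectral density $(1-\cos\omega)/(\pi\omega^2)$. So $k_1$ has spectral density

$$\int_{\mathbb R}\frac{1-\cos\omega}{\pi\omega^2}\,(2\pi\omega^2)^{-d/2}\exp\Big(-\frac{|\xi|^2}{2\omega^2}\Big)d\omega\;\gtrsim\;(1+|\xi|)^{-d-1}.$$

For the lower bound, integrate only over $[\Omega,2\Omega]$ with $\Omega=2\pi+|\xi|$. Convolution with a probability measure preserves such a bound up to a constant, so it also holds for $K$. Thus $K$ is strictly positive definite, and

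$$\|\mu\|_K^2\gtrsim\int|\hat\mu(\xi)|^2(1+|\xi|)^{-d-1}d\xi.$$

Cauchy–Schwarz in the Fourier variable gives the last two bounds in (6). It also gives the first, after writing $\mu(\mathcal X)=\int\chi\,d\mu$ for a smooth, compactly supported $\chi$ equal to 1 on $\mathcal X$. Lemma A.2 applies. Locality follows because $K\ge k_1(2\rho)^p>0$ on $\mathcal X\times\mathcal X$. □

### A.5 Proof of Theorem 3.2

Let $b_j=\widehat K(\mu^x,\delta_{z_j})$. Summing $\Delta$ against $\mu^x$ gives the exact identity

$$\Delta(x)=\sum_ju_j(x)\Delta(z_j)+c^\top b.\tag{7}$$

By locality, the sum has absolute value at most $AB\,\mathrm{KDE}(x)$.

Each $b_j$ is an average of $L$ independent terms, the $l$-th being the $\mu^x$-mass of the cell of $h_l$ that contains $z_j$. By (3), this term has mean zero. Its square is at most the sum of the squared masses of all cells, which has expectation $\|\mu^x\|_K^2\le1$. Hence $\mathbb E\,b_j^2\le1/L$.

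**Part (b):** We have $|c^\top b|\le e\eta G\sum_j|b_j|$, whose root mean square is at most $ne\eta G/\sqrt L$.

**Part (a):** Let $\widehat{\mathbf K}=(\widehat K(z_i,z_j))_{ij}$. The amplitude condition gives $|\widehat{\mathbf K}c|\le\sqrt nB$. Let $\mathcal E$ be the event $\lambda_{\min}(\widehat{\mathbf K})\ge\lambda/2$. On $\mathcal E$ we have $|c|\le2\sqrt nB/\lambda$, so

$$\big(\mathbb E[(c^\top b)^2\,\mathbb 1_{\mathcal E}]\big)^{1/2}\le\frac{2nB}{\lambda\sqrt L}.$$

The matrix Chernoff bound [22] concerns a sum of independent PSD $n\times n$ matrices of norm at most $t$. If the mean of the sum has smallest eigenvalue $m$, then the sum has an eigenvalue below $m/2$ with probability at most $n\exp(-m/(8t))$. Applied to $L\widehat{\mathbf K}$ with $t=n$ and $m=L\lambda$, it gives

$$\Pr(\mathcal E^c)\le n\exp(-L\lambda/(8n))\le n(nL)^{-2n}.$$

On $\mathcal E^c$ a crude bound suffices. The matrix $L\widehat{\mathbf K}$ is PSD, has integer entries, and has trace $nL$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, and so is at least 1. Each nonzero eigenvalue of $\widehat{\mathbf K}$ is therefore at least $n(nL)^{-n}$. By Cauchy–Schwarz and $\widehat K(x,x)=1$,

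$$\Delta(x)^2\le c^\top\widehat{\mathbf K}c\le\frac{|\widehat{\mathbf K}c|^2}{n(nL)^{-n}}\le B^2(nL)^n.$$

Thus $\mathbb E[\Delta(x)^2\,\mathbb 1_{\mathcal E^c}]\le nB^2(nL)^{-n}\le B^2/L$. Combine this with (7) on $\mathcal E$, and use $\lambda\le1\le n$. □

### A.6 Proof of Theorem 3.3

A $\Lambda$-Lipschitz loss grows by at most $\Lambda\sum_{x\in D^o}|\Delta(x)|$, so the first claim follows from Theorem 3.2.

Choose $L_0$ so that every $L\ge L_0$ satisfies the condition in part (a) and

$$\frac{3n}{\lambda\sqrt L}\le\min_{x\in D^o}\mathrm{KDE}(x).$$

The minimum is positive for all four families. Then $(\mathbb E\,\Delta(x)^2)^{1/2}\le(A+1)B\,\mathrm{KDE}(x)$ on $D^o$, which proves the second claim.

For squared loss, $\ell'$ is the residual, so the run has amplitude $2G$. Minkowski's inequality gives

$$\sqrt{\mathbb E\mathcal L_o(S_{o+u})}\le\sqrt{\mathbb E\mathcal L_o(S_o)}+\Big(\frac12\sum_{x\in D^o}\mathbb E\,\Delta(x)^2\Big)^{1/2},$$

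and the third claim follows. □

### A.7 Proof of Theorem 5.1

Set $w=1$ and $k(r)=\sqrt{1+r^2}-r$. On any finite set, $\widehat K\to K$ almost surely. For large $L$ there is therefore a unique coefficient vector that fits the labels, and its drift at $x$ converges to the value $\Delta_\infty(x)$ of the $K$-interpolant. It suffices to arrange $\Delta_\infty(x)>\kappa/4$.

If $\kappa<2$, use one example $z$ with label 1 and $K(x,z)=\kappa/2$. Then $\Delta_\infty(x)=\kappa/2$.

If $\kappa\ge2$, let $N=\lfloor\kappa/2\rfloor>\kappa/4$. Choose distinct reals $t_1,\dots,t_N$, give the points $(t_i,\pm\epsilon)$ the labels $\pm1$, and let $x=(0,s)$ with $s>0$. Then $\mathrm{KDE}(x)\le2N\le\kappa$. By symmetry, the interpolant has coefficients $\pm c_i$, where

$$\sum_jc_j\Big[k(|t_i-t_j|)-k\Big(\sqrt{(t_i-t_j)^2+4\epsilon^2}\Big)\Big]=1\quad\text{for all }i.$$

The matrix of this system is $2\epsilon I+O(\epsilon^2)$, so $2\epsilon c_i\to1$ as $\epsilon\to0$. With $r_i=(t_i^2+s^2)^{1/2}$, it follows that

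$$\Delta_\infty(x)\longrightarrow\sum_{i=1}^N|k'(r_i)|\,\frac s{r_i}.$$

Since $k'(0)=-1$, this limit is arbitrarily close to $N$ when $s$ and all $|t_i|/s$ are small. □

### A.8 Proof of Theorem 5.2

Take $x=\{N\}$. Give $z=\{1,\dots,N\}$ the label $1$ and $z'=\{1,\dots,N-1\}$ the label $-1$. Then $x$ never collides with $z'$, and $\mathrm{KDE}(x)=1/N$.

Let $\hat\epsilon$ be the fraction of rows in which MinHash selects the element $N$ from $z$. Then $\widehat K(x,z)=\hat\epsilon$ and $\widehat K(z,z')=1-\hat\epsilon$. The coefficients remain of the form $(a,-a)$, and one epoch replaces $a$ by $a+\eta(1-a\hat\epsilon)$. Therefore

$$\Delta(x)=\Delta(z)=-\Delta(z')=a\hat\epsilon=1-(1-\eta\hat\epsilon)^e\in[0,1].$$

As $L\to\infty$, $\hat\epsilon\to1/N$ almost surely, and bounded convergence gives the limit. The final inequality follows from $1-\exp(-t)\ge\frac12\min\{1,t\}$ for $t\ge0$. □
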